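\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\lhat}{\widehat{\ell}}
\newcommand{\alg}{\textsc{Exp3-$\alpha^2$}}

\title{A Short Regret Analysis of Cooperative Online Learning\\ with Feedback Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cesa-Bianchi, Cesari, and Della Vecchia bounded the regret of a network of cooperating learners by means of one graph parameter, the independence number of the strong product of the communication and feedback graphs. We give a short, self-contained proof of their theorem, for the same algorithm and the same adaptive learning rates, with a smaller constant. The main idea is to replay one round of the protocol over and over. The agent--action pairs that appear before all their neighbors form an independent set, whose expected size controls the variance of the loss estimates. Delays cost one extra inequality in the textbook analysis of exponential weights. The proof also covers an explicit learning rate, computed from messages that have already arrived.
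\end{abstract}

\section{Introduction}

In online learning with a feedback graph $F$ \citep{mannor2011,alon2017}, playing an action reveals the losses of its neighbors in $F$. In the cooperative version of the problem, many agents face the same losses. A random subset of them plays in each round, and their observations travel for up to $n$ hops in a communication network $N$, at one hop per round.

\citet{ccd2024} introduced this model together with the algorithm \alg. Their main result (Theorem~1 there) states that the network regret $R_T$ satisfies
\begin{equation}
\label{e:intro}
\frac{R_T}{Q}
= \mathcal O\left(\sqrt{\left(n+1+\frac{\alpha(N^n\boxtimes F)}{Q}\right)T\ln|K|}\right),
\end{equation}
where $K$ is the action set, $Q$ is the mean number of agents playing in a round, and $\alpha(N^n\boxtimes F)$ is the independence number of the strong product of $N^n$ and $F$. The agents need to know neither $T$, nor $Q$, nor the independence number. The bound unifies earlier ones for cooperative bandits \citep{cgm2019} and cooperative experts \citep{ccm2020}.

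In this work we give a simpler proof of \eqref{e:intro}, which invokes no result beyond Jensen's inequality and $e^x\ge 1+x$. Table~\ref{t:compare} compares it with the original proof, the only other one we know of.

\begin{table}[h]
\centering\small
\begin{tabular}{@{}p{0.1\textwidth}p{0.48\textwidth}p{0.35\textwidth}@{}}
\toprule
 & \citet{ccd2024} & This work\\
\midrule
Variance & Split the pairs by the mass of their neighborhood. Treat heavy pairs by constrained maximization and AM--GM, and light pairs by two exponential estimates and a separate greedy lemma. & Compute the expected size of one random independent set.\\
\addlinespace
Delay & Introduce a look-ahead learner, bound its regret by a general theorem on regularized leaders, and bound the drift between the two learners. & Enlarge one denominator in the usual potential argument.\\
\bottomrule
\end{tabular}
\caption{\label{t:compare}The two main steps of each proof.}
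\end{table}

The new idea is in Lemma~\ref{l:graph}, which reads the variance term probabilistically and thereby also removes the factor $1/(1-e^{-1})$ from the original estimate. Theorem~\ref{t:upper} then proves \eqref{e:intro}. Section~\ref{s:explicit} is a complement that the proof does not need: the original learning rates are defined implicitly, and we show that explicit ones achieve \eqref{e:intro} too. The lower bound of \citet{ccd2024} is a separate result, which we do not revisit.

\section{Further related work}

\paragraph{Variance and independent sets.}
The original variance bound extends \citet[Lemma~3]{cgm2019} and rests on \citet[Lemma~10]{alon2017}, which for undirected graphs is a weighted Caro--Wei inequality. Keeping the vertices that precede all their neighbors in a random order is Boppana's proof of the Caro--Wei inequality; see \citet{alonspencer} and, for weighted orders, \citet{emek2012} and \citet{boppana2018}. We borrow this selection rule, but let the learning protocol itself generate the order, ties included. Reading an inverse probability as a waiting time is familiar from geometric resampling \citep{neu2013}, where it serves to compute estimates. For $m$ agents that are always active, share one distribution, and pool their bandit feedback, Lemma~\ref{l:graph} already follows from the inequality $p\le(1/m+p)\bigl(1-(1-p)^m\bigr)$ of \citet{lancewicki2022}.

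\paragraph{Delayed feedback.}
The original treatment of delays follows \citet{gyorgy2021}, who bound the look-ahead regret by \citet[Theorem~3]{joulani2020}. We take from Gy\"orgy and Joulani the idea of exploiting that the normalizer of exponential weights can only decrease, and we arrive at their error term. The difference is that we use this fact directly in the standard potential for varying learning rates \citep[proof of Theorem~3.1]{bubeck2012}, so that no second learner is needed. Other analyses of delays, in more general decision spaces, are given by \citet{hoeven2023} and \citet{ryabchenko2026}. \citet{qiu2026} reduce a different distributed problem, with agent-specific losses, to delayed bandits.

\section{Notation and setting}

All graphs are finite and undirected, and the neighborhood of a vertex includes the vertex itself. A set is \emph{independent} if no two distinct vertices in it are adjacent, and $\alpha(G)$ is the largest size of such a set in $G$. An instance consists of:
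\begin{enumerate}
\item A \textbf{communication network} $N$ on a set $A$ of agents, and an integer $n\ge0$. The graph $N^n$ joins agents at distance at most $n$ in $N$, and $\cN^N_n(v)$ is the neighborhood of $v$ in $N^n$.
\item A \textbf{feedback graph} $F$ on a set $K$ of actions, with neighborhoods $\cN^F(i)$. We take $|K|\ge2$, as otherwise there is no regret.
\item \textbf{Activation probabilities} $q(v)\in(0,1]$, with sum $Q=\sum_{v\in A}q(v)$.
\item \textbf{Losses} $\ell_1,\ell_2,\ldots\colon K\to[0,1]$, fixed in advance.
\end{enumerate}
The \emph{strong product} $N^n\boxtimes F$ is the graph on $A\times K$ in which $x=(v,i)$ has neighborhood $\cN(x)=\cN^N_n(v)\times\cN^F(i)$.

In round $t$, each agent $v$ joins the active set $\cA_t$ with probability $q(v)$ and, if active, draws an action $I_t(v)$ from its distribution $p_t(\cdot,v)$. All activations and draws use fresh, independent randomness. An active agent pays $\ell_t(I_t(v))$ and sees the losses on $\cN^F(I_t(v))$. Every agent then sends out its distribution and its observations, if any. An agent at distance $d\le n$ gets this message at the end of round $t+d$. The \emph{network regret} is
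\[
R_T=\max_{i\in K}\E\left[\sum_{t=1}^T\sum_{v\in\cA_t}\bigl(\ell_t(I_t(v))-\ell_t(i)\bigr)\right].
\]
Let $i^\star$ minimize $\sum_{t=1}^T\ell_t(i)$. Because activations are independent of the past,
\begin{equation}
\label{e:split}
R_T=\sum_{v\in A}q(v)R_T(v),
\qquad\text{where}\quad
R_T(v)=\E\left[\sum_{t=1}^T\bigl(\langle p_t(\cdot,v),\ell_t\rangle-\ell_t(i^\star)\bigr)\right].
\end{equation}
The agents use an \emph{oblivious network interface}: they run the same algorithm, with the same initialization and tuning rule, and update whether or not they were active. We write $\cF_t$ for the $\sigma$-algebra generated by the activations and actions of rounds $1,\dots,t$ (trivial if $t\le0$). It is finite, so all expectations below exist. Empty sums are zero.

\section{Upper bound}

In \alg, agent $v$ uses the distribution
\begin{equation}
\label{e:alg}
p_t(i,v)\propto\exp\bigl(-\eta_t(v)L_{t-n-1}(i,v)\bigr),
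\qquad
L_t(i,v)=\sum_{s=1}^t\lhat_s(i,v),
\qquad
\lhat_s(i,v)=\frac{\ell_s(i)B_s(i,v)}{b_s(i,v)}.
\end{equation}
Here $B_s(i,v)$ is the indicator that, in round $s$, some agent of $\cN^N_n(v)$ plays some action of $\cN^F(i)$. The probability of this event given $\cF_{s-1}$ is
\[
b_s(i,v)=1-\prod_{u\in\cN^N_n(v)}\Bigl(1-q(u)\sum_{j\in\cN^F(i)}p_s(j,u)\Bigr)>0.
\]
For $t\le n+1$ we set $\eta_t(v)=0$, and play is uniform. We call the learning rates \emph{admissible} if, for every $v$ and from round $n+2$ on, $\eta_t(v)$ is positive, non-increasing in $t$, and $\cF_{t-n-1}$-measurable. In that case, by induction on $t$, the quantities $p_t$ and $b_t$ are $\cF_{t-n-1}$-measurable, $\lhat_t$ is $\cF_t$-measurable, and
\begin{equation}
\label{e:moments}
\E\bigl[\lhat_t(i,v)\mid\cF_{t-1}\bigr]=\ell_t(i),
\qquad
\E\bigl[\lhat_t(i,v)^2\mid\cF_{t-1}\bigr]\le\frac1{b_t(i,v)}.
\end{equation}
The graphs enter the analysis only through the following bound on these second moments.

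\begin{lemma}
\label{l:graph}
For each $v\in A$, let $p(\cdot,v)$ be a distribution on $K$ with positive entries, and define $b(i,v)$ from these distributions as above. Then
\[
\sum_{v\in A}\sum_{i\in K}\frac{q(v)p(i,v)}{b(i,v)}\le\alpha(N^n\boxtimes F)+Q.
\]
\end{lemma}

\begin{proof}
In a \emph{trial}, each agent $u$ independently becomes active with probability $q(u)$ and, if so, marks the vertex $(u,j)$ of $N^n\boxtimes F$, with $j$ drawn from $p(\cdot,u)$. A trial marks $x=(v,i)$ with probability $w_x=q(v)p(i,v)$, and it marks some vertex of $\cN(x)$ with probability $b_x=b(i,v)$.

Since an agent marks at most one vertex, $x$ is the only marked vertex of $\cN(x)$ exactly when $v$ marks $x$ and all other agents miss $\cN(x)$. These two events are independent, and the second has probability at least $1-b_x$. So both occur with probability $c_x\ge w_x(1-b_x)$.

Now repeat the trial independently forever. Say that $x$ \emph{wins} if, in the first trial that marks a vertex of $\cN(x)$, the only such vertex is $x$. This has probability $\sum_{k\ge0}(1-b_x)^kc_x=c_x/b_x$. A winner is first marked strictly before each of its other neighbors, so the winners form an independent set. Taking its expected size,
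\[
\alpha(N^n\boxtimes F)\ge\sum_x\frac{c_x}{b_x}\ge\sum_x\frac{w_x(1-b_x)}{b_x}=\sum_x\frac{w_x}{b_x}-Q.\qedhere
\]
\end{proof}

For $t\ge n+2$, the learning rates of \citet{ccd2024} are
\begin{equation}
\label{e:rates}
\eta_t(v)=\sqrt{\frac{\ln|K|}{S_t(v)}},
\qquad
S_t(v)=\sum_{s=n+2}^tX_s(v),
\qquad
X_s(v)=n+\sum_{i\in K}\frac{p_s(i,v)}{b_s(i,v)}.
\end{equation}
As $X_t$ depends on $\eta_t$, this is a system of equations for $(\eta_t(v))_{v\in A}$, with coefficients determined by rounds $1,\dots,t-n-1$. We allow any solution chosen as a function of those rounds, which is also the measurability used in the original proof.\footnote{The proof does not depend on how a solution is found. One exists by Brouwer's theorem: since $X_t(v)\ge1$, the right-hand side of the system maps $[0,\sqrt{\ln|K|}]^A$ continuously into itself.} These rates are admissible because $S_t(v)$ increases with $t$.

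\begin{theorem}
\label{t:upper}
Let $C=n+1+\alpha(N^n\boxtimes F)/Q$. On every instance and for every $T\ge1$, \alg\ with the learning rates \eqref{e:rates} satisfies
\[
\frac{R_T}{Q}\le\min\{n+1,T\}+3\sqrt{CT\ln|K|}\le5\sqrt{CT\ln|K|}.
\]
\end{theorem}

\begin{proof}
The second inequality holds because $\min\{n+1,T\}\le\sqrt{CT}$ and $\ln|K|\ge1/4$. For the first we may assume $T\ge n+2$, since $R_T/Q\le T$. Fix an agent $v$, omit it from the notation, and set
\[
Z_s(\eta)=\frac1{|K|}\sum_{i\in K}e^{-\eta L_s(i)},
\qquad
\Phi_s(\eta)=-\frac1\eta\ln Z_s(\eta),
\qquad
m_t=\Phi_t(\eta_t)-\Phi_{t-1}(\eta_t).
\]
The estimates are nonnegative, so $1=Z_0\ge Z_1\ge\cdots$ and $\Phi_s\ge0$. By Jensen's inequality, the power mean $Z_s(\eta)^{1/\eta}$ is non-decreasing in $\eta>0$, so $\Phi_t(\eta_t)\le\Phi_t(\eta_{t+1})$. Telescoping, and then keeping only the term $i^\star$ of $Z_T$, gives
\begin{equation}
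\label{e:telescope}
\sum_{t=n+2}^Tm_t\le\Phi_T(\eta_T)\le L_T(i^\star)+\frac{\ln|K|}{\eta_T}.
\end{equation}

Fix $t\ge n+2$, evaluate every $Z_s$ at $\eta_t$, and let $\Delta(i)=\sum_{s=t-n}^t\lhat_s(i)$. We deal with the delay by enlarging the denominator $Z_{t-1}$ to $Z_{t-n-1}$, the one that normalizes $p_t$:
\begin{align*}
\eta_tm_t=\ln\frac{Z_{t-1}}{Z_t}
\ge\frac{Z_{t-1}-Z_t}{Z_{t-1}}
\ge\frac{Z_{t-1}-Z_t}{Z_{t-n-1}}
&=\sum_{i\in K}p_t(i)\bigl(e^{\eta_t\lhat_t(i)}-1\bigr)e^{-\eta_t\Delta(i)}\\
&\ge\eta_t\sum_{i\in K}p_t(i)\,\lhat_t(i)\bigl(1-\eta_t\Delta(i)\bigr).
\end{align*}
The first and last inequalities use $e^x\ge1+x$ (in the last, on each exponential from left to right). Now condition on $\cF_{t-n-1}$, which fixes $\eta_t$, $p_t$, and $b_t$. By \eqref{e:moments} and the tower rule, $\lhat_t(i)$ has mean $\ell_t(i)$, its square has mean at most $1/b_t(i)$, and each of the $n$ products $\lhat_t(i)\lhat_s(i)$ with $t-n\le s<t$ has mean $\ell_t(i)\ell_s(i)\le1$. Therefore
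\begin{equation}
\label{e:round}
\langle p_t,\ell_t\rangle\le\E[m_t\mid\cF_{t-n-1}]+\eta_tX_t.
\end{equation}
Sum over $t\ge n+2$, and charge $1$ to each earlier round. By \eqref{e:telescope} and $\E[L_T(i^\star)]=\sum_{t=1}^T\ell_t(i^\star)$,
\begin{equation}
\label{e:agent}
R_T(v)\le n+1+\E\left[\frac{\ln|K|}{\eta_T}+\sum_{t=n+2}^T\eta_tX_t\right].
\end{equation}

With the rates \eqref{e:rates}, the quantity in brackets is at most $3\sqrt{S_T\ln|K|}$, because $X_t/\sqrt{S_t}\le2\bigl(\sqrt{S_t}-\sqrt{S_{t-1}}\bigr)$. Finally, Lemma~\ref{l:graph} gives $\sum_vq(v)X_t(v)\le QC$ in every round and on every outcome. By Jensen's inequality,
\begin{equation}
\label{e:average}
\sum_{v\in A}\frac{q(v)}{Q}\sqrt{S_T(v)}\le\sqrt{\sum_{v\in A}\frac{q(v)}{Q}S_T(v)}\le\sqrt{CT},
\end{equation}
and the theorem follows from \eqref{e:split}.
\end{proof}

The original proof ends with the bound $n+1+3\sqrt{C'T\ln|K|}$, where $C'$ is obtained from $C$ by dividing the independence number by $1-e^{-1}$. Theorem~\ref{t:upper} thus implies it, constants included. Neither coefficient in Lemma~\ref{l:graph} can be lowered. If both graphs have no edges, its left-hand side equals $\alpha(N^n\boxtimes F)$ however small $Q$ is. If $N^n$ and $F$ are cliques and $q\equiv1$, it equals $Q=|A|$, while the independence number is $1$.

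\section{Explicit learning rates}
\label{s:explicit}

The rule \eqref{e:rates} involves the current distributions of other agents, which $v$ has not yet received. This can be avoided by a delayed tuning in the style of AdaHedge \citep{derooij2014,flaspohler2021}, with the cost of a round capped at $1$ as in \citet{gyorgy2021}. For $t\ge n+2$, let
\begin{equation}
\label{e:explicit}
\eta_t(v)=\frac{\ln|K|}{n+1+D_{t-n-1}(v)},
\qquad
D_t(v)=\sum_{s=n+2}^t\min\{1,\eta_s(v)X_s(v)\}.
\end{equation}
Agent $v$ knows $X_s(v)$ by the end of round $s+n$, so it can evaluate $\eta_t(v)$ before round $t$.

\begin{theorem}
On every instance and for every $T\ge1$, \alg\ with the learning rates \eqref{e:explicit} satisfies
\[
\frac{R_T}{Q}\le2\min\{n+1,T\}+\sqrt{8CT\ln|K|}.
\]
\end{theorem}

\begin{proof}
Again assume $T\ge n+2$ and fix $v$. The rates are admissible, which is all we used to derive \eqref{e:round} and \eqref{e:agent}. Since $m_t\ge0$ and $\langle p_t,\ell_t\rangle\le1$, both remain true with $\delta_t=\min\{1,\eta_tX_t\}$ in place of $\eta_tX_t$. As $\ln|K|/\eta_T\le n+1+D_T$, we get $R_T(v)\le2(n+1)+2\,\E[D_T]$. Moreover, $D_t\le n+1+D_{t-n-1}=\ln|K|/\eta_t$, so
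\[
D_t^2-D_{t-1}^2\le2D_t\delta_t\le2X_t\ln|K|.
\]
Summing gives $D_T\le\sqrt{2S_T\ln|K|}$. We conclude by \eqref{e:split} and \eqref{e:average}, which hold for any learning rates.
\end{proof}

\section{Conclusions}

The regret bound for \alg\ follows from one random independent set and the ordinary potential of exponential weights. The proof also accounts for each term of $C$. The term $n$ counts the estimates still in transit, the term $\alpha(N^n\boxtimes F)/Q$ bounds the number of winners per active agent, and the term $1$ pays for ties between neighbors that play in the same trial. The symmetry of $F$ is used once, to show that winners are not adjacent. For directed graphs this step fails, so the argument does not settle the extension to strongly observable graphs conjectured by \citet{ccd2024}.

\end{document}
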